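# CTAN: One Fixed-Order Graph Neural Network for All Patterns without Long Induced Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Line Graph Aggregation Network (LGAN) of Du et al. is more expressive than the 2-WL test and has linear cost at bounded degree. However, we show that it counts homomorphisms only from patterns with no cycle of length four or more. To pass this barrier, we study its extension to order $k$, the Connected Tuple Aggregation Network (CTAN). Order 3 has the cost of the LGAN and is strictly stronger. We then determine when one fixed order counts an entire hereditary family of patterns on a subgraph-closed class of inputs. If the inputs include all graphs of maximum degree two, this happens exactly when the two classes share finitely many cycles, cliques and balanced bicliques. In particular, on $K_{t,t}$-free graphs one order counts every pattern without long induced cycles, whatever its size or treewidth. On classes of bounded expansion, a pruned CTAN does so with $O(n)$ messages per layer.

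## 1 Introduction

Graph Neural Networks (GNNs) are usually compared through the Weisfeiler-Lehman (WL) hierarchy, whose higher levels are costly. Du et al. (2025) proposed the LGAN as a cheap alternative. Their main theorem says that, with injective components, it separates all pairs of graphs that the set-based 2-WL test separates, and at least one more.

This comparison leaves the size of the gain unknown. A finer measure is the family of patterns whose homomorphism counts a model determines (Zhang et al. 2024). On unrestricted inputs, the $k$-WL test counts only patterns of treewidth below $k$, so larger families appear to need ever larger orders.

On sparse inputs this appearance is misleading. For instance, $K_{s,s}$ has treewidth $s$. Yet a homomorphism from $K_{s,s}$ to a graph without 4-cycles must collapse one side, so the count is $2\sum_v d_v^s-2m$ and the degrees determine it. We find the full extent of this phenomenon. The paper makes three contributions.

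1. **We determine the counting power of the LGAN.** We also exceed it at the same cost (Theorem 1).
2. **We classify the pattern families that one order can count.** Cycles, cliques and bicliques are the only obstructions (Theorem 2). This is the main result.
3. **We reach linear cost beyond bounded degree.** One pruned network suffices on each class of bounded expansion (Theorem 3).

## 2 Preliminary Concepts

### 2.1 The Basic Notations

Graphs are finite and simple. An input $G$ has $n$ labeled nodes, $m$ edges and degrees $d_v$. It is *$K_{t,t}$-free* if it has no $K_{t,t}$ subgraph. Throughout, $t\ge2$ and $\ell\ge3$. For a vertex set $Y$, we write $N(Y)$ for its neighbors outside $Y$, and $N[Y]=Y\cup N(Y)$. Two sets *touch* if they intersect or are joined by an edge.

A model **counts** a pattern $F$ on a class $\mathcal C$ if, at a sufficient depth, any two labeled graphs from $\mathcal C$ with equal representations receive equally many label-preserving homomorphisms from each labeling of $F$. Counts multiply over components, so we may assume that $F$ is connected.

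### 2.2 The Weisfeiler-Lehman Test

We index the hierarchy as Du et al. do, so 2-WL has the power of color refinement. We use two known results for $k\ge2$.

- Two graphs are $k$-WL equivalent if and only if they satisfy the same sentences of $k$-variable counting logic. This holds if and only if their homomorphism counts agree on all patterns of treewidth below $k$ (Cai, Fürer, and Immerman 1992; Dvořák 2010).
- If $F$ has treewidth at least $k$, then $\hom(F,G)\ne\hom(F,H)$ for some $k$-WL equivalent $G$ and $H$ (Neuen 2024).

### 2.3 The Line Graph Aggregation

The LGAN represents an edge by the unordered pair of the states of its ends. A node aggregates its incident edges and, separately, the edges among its neighbors. The stated cost is $O(m+\sum_v d_v^2)$ per layer.

We consider the residual variant, with an update that is also injective in the previous state. Some such proviso is needed. In the plain variant, the paths labeled $aba$ and $bab$ have identical edge representations and hence identical outputs, although 2-WL separates them.

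### 2.4 The Patterns without Long Induced Cycles

A graph is **$\ell$-chordal** if it has no induced cycle longer than $\ell$.

**Lemma 1.** *Suppose that both ends of an induced path in an $\ell$-chordal graph touch a connected set $D$. Then among any $\ell-2$ consecutive vertices of the path, one touches $D$. In particular, if only the ends touch $D$, the path has fewer than $\ell$ vertices.*

*Proof.* Take a maximal run of $q\ge1$ vertices not touching $D$. Its two neighbors on the path are nonadjacent, lie outside $D$, and have neighbors in $D$. A shortest path between them through $D$ closes an induced cycle of length at least $q+3$. ∎

## 3 Related Works

### 3.1 The Triangle- and Line-Graph-Based GNNs

The residual LGAN computes the NC-1-WL refinement of Liu, Yu, and Ji (2024), which lies strictly between 2-WL and 3-WL. Paolino et al. (2024) extended this refinement to longer cycles and showed that it counts cactus graphs. Barceló et al. (2025) introduced EB-1WL, which is strictly stronger than NC-1-WL, has linear cost at bounded arboricity, and counts chordal patterns of treewidth two. Yang (2026) and Kunisky and Sawczuk (2026) compared WL tests on a graph and on its line graph.

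The pattern families in these guarantees have bounded treewidth. Ours have unbounded treewidth even among their bipartite members.

### 3.2 The Pattern Counting on Sparse Graphs

Each fixed pattern can be counted in linear time on a class of bounded expansion (Nešetřil and Ossona de Mendez 2012). Under weaker sparsity assumptions, induced cycles govern which patterns remain easy (Bera et al. 2022; Paul-Pena and Seshadhri 2025). These algorithms use tables whose arity may grow with the pattern, whereas we need one arity for an infinite family.

The closest structural result is that of Weißauer (2019): $K_{t,t}$-free $\ell$-chordal graphs have bounded treewidth. Proposition 1 below excludes the biclique only from the target of a homomorphism, and it recovers his theorem for the identity map. Its proof draws on breadth-first layerings (Chepoi and Dragan 2000) and on the splitter game (Grohe, Kreutzer, and Siebertz 2017).

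## 4 The Proposed CTAN Model

Nodes and edges of a line graph describe connected sets of two and three original nodes. The CTAN allows connected sets of $k$ nodes. The architecture is a variant of the sparse higher-order models of Morris et al. (2022) and Zhao, Shah, and Akoglu (2022), and our contribution is its analysis.

### 4.1 The Cell Construction

A **cell** is a tuple of distinct nodes contained in a connected set of at most $k$ nodes. The empty tuple is a cell. The initial state $\mathbf h^{(0)}_c$ records the labels of the entries of $c$ and the edges between them. We write $c-i$ for $c$ without its $i$-th entry.

### 4.2 The Position-Specific Aggregation

A cell $c$ of length $p$ is updated by

$$
\mathbf h_c^{(l)}=\psi\Big(\mathbf h_c^{(l-1)},\ \big(\mathbf h_{c-i}^{(l-1)}\big)_{i\le p},\ \big(\mathrm{AGGR}\{\!\{\mathbf h_{c'}^{(l-1)}: c'-i=c\}\!\}\big)_{i\le p+1}\Big),
$$

where $c'$ ranges over cells. As in the theorem of Du et al., all encoders, aggregators and updates are assumed injective.

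### 4.3 The Multi-layer CTAN and Readout

After $L$ layers, the state of the empty cell represents the graph. Below, the depth $L$ may depend on the pattern, but the cells and the cost of a layer do not.

## 5 Theoretical Properties of the CTAN

### 5.1 The Expressive Power of the LGAN

**Theorem 1.** *The LGAN counts $F$ on all graphs if and only if $F$ has no cycle of length at least four. The order-3 CTAN is strictly more expressive than both the LGAN and EB-1WL.*

*Proof.* Suppose that $F$ has no such cycle, so its blocks are edges and triangles. This direction is due to Paolino et al. (2024). The number of homomorphisms sending a chosen root to $v$ is a label indicator times one factor for each block at the root. Each factor has the form $\sum_{p\sim v}g(p)$ or $\sum_{p,q\sim v,\ p\sim q}g(p)g'(q)$, where $g,g'$ are rooted counts of smaller patterns. By induction, the state of $v$ determines these sums.

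Now let $C$ be a cycle of length at least four in $F$, and label each vertex by its own name. Replace each vertex by two copies with its label. Lift the edges of $C$ to parallel matchings and all other edges to copies of $K_{2,2}$, obtaining $G$. Cross one matching to obtain $H$, in the manner of Cai, Fürer, and Immerman (1992).

A triangle of $F$ has $e\le2$ edges on $C$. In both graphs it therefore has $2^{2-e}$ lifts through each copy of each of its vertices. The numbers of neighbors with each label also agree. Hence LGAN states depend only on labels, and the outputs coincide. But $F$ has a label-preserving homomorphism to $G$ and none to $H$.

At order 3, all ordered edges and triangles are cells. Passing node states up to these cells and back simulates an LGAN layer in four layers. EB-1WL updates an ordered edge $(u,v)$ from the edges at $u$, the edges at $v$, and the pairs of edges to common neighbors. This takes two layers through the cells $(u)$, $(v)$ and $(u,v,y)$.

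Finally,EB-1WL and the LGAN cannot separate the triangle-free regular graphs $C_8$ and $2C_4$. The CTAN sees that only the latter has a pair of nodes with two common neighbors. ∎

### 5.2 The Expressive Power of the CTAN

**Theorem 2 (Main theorem).** *Let $\mathcal C$ be a class of graphs that is closed under subgraphs and contains all graphs of maximum degree at most two. Let $\mathcal F$ be closed under induced subgraphs. The following are equivalent.*

1. *For some $k$, the order-$k$ CTAN counts every member of $\mathcal F$ on $\mathcal C$.*
2. *The class $\mathcal C\cap\mathcal F$ contains only finitely many cycles, cliques and bicliques $K_{s,s}$.*

*In particular, one order $k(\ell,t)$ counts all $\ell$-chordal patterns on all $K_{t,t}$-free graphs.*

We will split the homomorphisms into classes and count each class along its own tree decomposition. The difficulty is that membership in a class must be checkable along that same decomposition.

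The *relation* between two nodes is "equal", "adjacent" or "neither". A *constraint* prescribes the relation between the images of two pattern vertices.

**Proposition 1.** *For all $\ell,t$ there is $k$ such that the following holds for every connected $\ell$-chordal $F$. The homomorphisms from $F$ to $K_{t,t}$-free graphs are partitioned into finitely many classes, each defined by a set of constraints. Each class has a tree decomposition of $F$ such that:*

- *every constrained pair lies in a bag;*
- *every homomorphism in the class maps each bag into a connected set of at most $k$ nodes.*

Section 5.3 proves this proposition. The counting step is the dynamic program of Díaz, Serna, and Thilikos (2002), applied to the images of bags.

**Lemma 2.** *Fix constraints and a tree decomposition of $F$ with each constrained pair in a bag. Suppose that every homomorphism to $G$ or $H$ obeying the constraints maps each bag onto the entries of a cell. If $G$ and $H$ have equal representations after $2|V(F)|$ layers, they receive equally many such homomorphisms.*

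*Proof.* By inserting subsets of bags, make the decomposition rooted, with empty root and leaf bags. Arrange that each inner tree node introduces a vertex, forgets a vertex, or joins two equal bags.

For a tree node $x$ and a map $g$ on its bag, let $n_x(g)$ count the extensions of $g$ to the subtree. We require them to respect the labels, edges and constraints inside each bag of the subtree, and to map each such bag onto a cell. Write $g=c\circ\pi$, where $c$ is a cell and $\pi$ maps the bag onto its positions.

We claim that $n_x(c\circ\pi)$ is a function of $\pi$ and the state of $c$, the same function for both graphs.

- An introduction checks conditions visible in $\mathbf h^{(0)}_c$, and reads the child's value at $c$ or at some $c-i$.
- A forgetting step sums the child's values over the positions of $c$ and over the cells obtained by appending a node to $c$.
- A join multiplies two values at $c$.

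Only the first two operations need a layer. Each occurs at most $|V(F)|$ times on a branch. The value at the root is the required count. ∎

*Proof of Theorem 2.* **(2) implies (1).** Since $\mathcal C$ contains every cycle and $\mathcal F$ is hereditary, all members of $\mathcal F$ are $\ell$-chordal for some $\ell$. Choose $s\ge2$ with $K_s,K_{s,s}\notin\mathcal C\cap\mathcal F$. If $K_{s,s}\notin\mathcal C$, apply Lemma 2 to each class of Proposition 1 and add the counts.

Otherwise $K_{s,s}\notin\mathcal F$. We may ignore patterns with no homomorphism to a member of $\mathcal C$. Any other $F\in\mathcal F$ has no $K_s$ and no induced $K_{s,s}$. By Ramsey's theorem, it is $K_{t,t}$-free for some $t=t(s)$. Proposition 1, applied to the identity map of $F$, gives a decomposition with each bag inside a connected set of at most $k$ vertices. Lemma 2 then applies with no constraints.

**(1) implies (2).** Fix $k\ge2$. Suppose first that $C_q\in\mathcal F$ with $q>2k$. In unlabeled $C_{2q}$ and $2C_q$, each nonempty cell lies in an arc of at most $k$ nodes. By induction on the layers, its state depends only on the relative positions of its entries, and each arrangement occurs equally often in both graphs. The representations thus agree. However, $\hom(C_q,2C_q)-\hom(C_q,C_{2q})=4q$, the number of closed walks of length $q$ that wind around a component.

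Next, observe that being a cell is expressible in $k$-variable counting logic, and so is each update. Hence $k$-WL equivalent graphs have equal representations.

If $\mathcal C\cap\mathcal F$ has infinitely many cliques, then $\mathcal C$ contains all graphs. Neuen's theorem shows that a large clique is not counted.

If it has infinitely many $K_{s,s}$, then $\mathcal C$ contains all bipartite graphs. Take Neuen's pair $G,H$ for such a biclique with $s\ge k$. Since $\hom(J,G\times K_2)=\hom(J,G)\hom(J,K_2)$ for every $J$, the bipartite graphs $G\times K_2$ and $H\times K_2$ remain $k$-WL equivalent and still differ on $K_{s,s}$. ∎

### 5.3 The Decomposition of Homomorphisms

We now prove Proposition 1. Let $f:F\to G$ be a homomorphism, with $F$ connected and $\ell$-chordal and with $G$ being $K_{t,t}$-free. In this section, *bounded* means bounded in terms of $\ell$ and $t$ only.

For $Q\subseteq V(G)$, let $Q^+$ consist of $Q$ and all nodes with at least $t$ neighbors in $Q$. Then $|Q^+|\le|Q|+t|Q|^t$.

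We first prove a lemma that will terminate two of our procedures.

**Lemma 3.** *Let $Q_1\subseteq\dots\subseteq Q_d\subseteq V(G)$ and $s_1,\dots,s_d\in V(F)$. For $i<j$, let $P_{ij}$ be a walk from $s_i$ to $s_j$ with at most $3\ell$ entries. Give each entry $x$ of $P_{ij}$ a level $\lambda(x)\in\{i,\dots,j\}$, and call it marked if $f(x)\in Q_{\lambda(x)}$. Suppose that:*

- *(a) $f(P_{ij})\cap Q_a^+=\emptyset$ whenever $a\le i-2$;*
- *(b) if two entries of different levels touch, then one of them is marked.*

*Then $d$ is bounded.*

*Proof.* Pad each walk by repeating its last entry, and write $x_p(e)$ for entry $p$ of the walk indexed by the pair $e$.

The canonical Ramsey theorem (Erdős and Rado 1950) implies that any function on the pairs of a large set has a large subset on which it is either constant or takes distinct values on disjoint pairs. Combine it with Ramsey's theorem. If $d$ is large, we obtain a set $I$ of $4t+\ell+3$ indices, no two consecutive, on which the following hold.

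- Each function $f(x_p(\cdot))$ and $\lambda(x_p(\cdot))$ is constant or takes distinct values on disjoint pairs.
- Whether $x_p(e)$ is marked depends only on $p$.
- For disjoint $e,e'$, the relation in $F$ between $x_p(e)$ and $x_q(e')$ depends only on $p$, $q$ and the relative order of the four indices.

No level function is constant, because levels on $P_{ij}$ lie in $[i,j]$. Let $a$ be the $4t$-th index of $I$. By (a), applied to a later pair, an image function with a value in $Q_a^+$ is not constant either.

Suppose that $x_p(e)$ touches $x_q(e')$ for disjoint $e,e'$. Split the first $4t$ indices of $I$ into four consecutive blocks of size $t$. These supply pairwise disjoint pairs $e_1,\dots,e_t,e'_1,\dots,e'_t$, with each $(e_u,e'_v)$ ordered like $(e,e')$.

The entries $x_p(e_1)$ and $x_p(e_2)$ have different levels, and both touch $x_q(e'_1)$. By (b), one of the two positions is marked, say $p$. The $t$ images $f(x_p(e_u))$ lie in $Q_a$, so they are distinct. The common relation is therefore adjacency and not equality. It follows that the images $f(x_q(e'_v))$ lie in $Q_a^+$, so they too are distinct. This gives a $K_{t,t}$ in $G$. Hence walks with disjoint index pairs in $I$ do not touch.

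Take $\ell+3$ indices of $I$. Let $W_1,\dots,W_{\ell+3}$ be the walks joining cyclically consecutive ones. Join the ends of $W_1$ by an induced path in $W_2\cup\dots\cup W_{\ell+3}$. Between leaving $W_2$ for the last time and next reaching $W_{\ell+3}$, this path has at least $\ell$ vertices. None of them touches $W_1$, contradicting Lemma 1. ∎

#### The moves

We explore $f$ by a process that maintains a connected **territory** $Y$, initially $V(F)$.

A **move** chooses a *test set* $X\subseteq N[Y]$ and then, one at a time, some vertices called *probes*. For each probe $z$, it learns the relation of $f(z)$ to the image of every vertex of $X$ and of every other probe of the move. It deletes from $Y$ the vertices of $X$ that have the same image as a probe.

The process then continues independently in each remaining component, so the moves form a rooted tree. All choices follow a fixed rule that uses only $F$ and the answers obtained on the current branch.

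The move $\mathrm{Strip}(Z,X)$ first probes all of $Z$. Then, while some vertex of $X$ has an image in $f(Z)^+$ that has not been probed in this move, it probes such a vertex. It uses boundedly many probes when $|Z|$ is bounded.

#### The procedure Sweep

The process is a call of Sweep on $V(F)$.

Sweep roots its initial territory $Y^\circ$ at a vertex and defines *depth* as distance from the root in $F[Y^\circ]$. Step 0 probes and deletes the root, with the root as the whole test set.

At the start of step $h\ge1$, the territory $Y$ lies in a component $K$ of the vertices of depth at least $h$. The **front** $S$ is the set of neighbors of $K$ at depth $h-1$. Let $A$ be the set of vertices of smaller depth than the front.

Then $A$ does not touch $K$, and $A\cup S'$ is connected for every nonempty $S'\subseteq S$. If $|S|>1$, then $A$ is nonempty and connected. So Lemma 1 gives:

> $(*)$ Any two vertices of $S$ are joined by a path with fewer than $\ell$ vertices and interior in $A$. The same holds with interior in any connected subset of $K$ in which both have neighbors.

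Step $h$ first runs $\mathrm{Thin}(S)$, after which $S\cap N(Y)$ has boundedly many images. It partitions this set by image and runs $\mathrm{Detach}(S')$ for each part $S'$ in turn.

A call $\mathrm{Detach}(S')$ **ends, together with all calls nested in it, as soon as the territory has no neighbor in $S'$**. A completed step thus leaves no vertex of depth $h$ in the territory.

For a call with argument $S$ and initial territory $Y$, let $B(\rho)$ be the set of vertices of $N[Y]$ within distance $\rho$ of $S$ in $F[S\cup Y]$.

#### The procedure Thin

Put $Z_0=\emptyset$, and let $Y_j$ be the territory at the start of round $j$. Stop if all images of $S\cap N(Y_j)$ lie in $f(Z_{j-1})$.

Otherwise choose $s_j\in S\cap N(Y_j)$ with a new image. For each $i<j$, use $(*)$ to choose a short path $P_{ij}$ from $s_i$ to $s_j$ with interior in $Y_i$. Perform

$$
\mathrm{Strip}\Big(Z_{j-1}\cup\{s_j\}\cup\bigcup_{i<j}(P_{ij}\cap Y_j),\ \ B(\ell)\cap N[Y_j]\Big),
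$$

and let $Z_j$ be its set of probes.

**Claim 1.** *Thin has boundedly many rounds and probes on each branch.*

*Proof.* We apply Lemma 3 with $Q_j=f(Z_j)$. The ends of $P_{ij}$ get levels $i$ and $j$. The level of an interior vertex is the last $a$ for which it lies in $Y_a$. This is in $[i,j]$, since round $j$ deletes $P_{ij}\cap Y_j$.

Let $a\le i-2$. All of $P_{ij}$ lies in the test set of round $a+1$, so any of its images in $Q_a^+$ would lie in $Q_{a+1}$. But its interior survives that round, and its ends were chosen later with new images. This proves (a).

The ends are marked. Suppose that interior vertices $x,y$ touch and $\lambda(x)<\lambda(y)$. Then $x$ lies in $Y_{\lambda(x)}$ and in $N(Y_{\lambda(x)+1})$. So $x$ was deleted in round $\lambda(x)$ and is marked. This proves (b).

The number of rounds is therefore bounded, and so are the sets $Z_j$. ∎

#### The procedure Detach

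Suppose that the call is nested in $j-1$ running calls of Detach. Write $S_i$, $A_i$ and $Y_i$ for the argument, the set $A$ and the initial territory of call $i\le j$. Each $S_i$ has a single image, and it has a neighbor in $Y_j$.

For $i<j$, an *$i$-link* is an induced path in $Y_j$ whose first vertex is its only neighbor of $S_j$ and whose last vertex is its only neighbor of $S_i$. There are two cases.

**The near case: for every $i<j$, some $i$-link $L_{ij}$ has at most $\ell$ vertices.** Choose $s_j\in S_j\cap N(Y_j)$. With $Z_0=\emptyset$, perform

$$
\mathrm{Strip}\Big(Z_{j-1}\cup\{s_j\}\cup\bigcup_{i<j}L_{ij},\ \ B(5\ell)\Big),
$$

and let $Z_j$ be its set of probes. These sets belong to the nested calls of Detach and are separate from those of Thin. In each remaining component that has a neighbor of $S_j$, run Sweep rooted at such a neighbor.

**The far case: for some $i<j$, every $i$-link has more than $\ell$ vertices.** We destroy all $i$-links in one move with test set $B(2\ell)$. Afterwards no component has neighbors of both $S_i$ and $S_j$, so call $i$ or call $j$ ends.

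Let $R_0$ consist of the first $\ell$ vertices of some $i$-link. For any $i$-link $R$, the set $A_j\cup S_j\cup R\cup S_i\cup A_i$ is connected. By Lemma 1, one of the vertices $2,\dots,\ell$ of $R_0$ touches this set, and it can only touch $R$. So every $i$-link touches $R_0$. The same argument shows that any two $i$-links touch.

Call an $i$-link *surviving* if this move has not yet deleted any of its vertices. For $q=1,2,\dots$, while such a link exists, take a minimal subpath $R_q$ of it that touches $R_0,\dots,R_{q-1}$ and all surviving links. Probe the vertices of $R_q$.

By induction, the earlier paths and the surviving links pairwise touch, so $R_q$ exists. If $R_q$ has at least two vertices, minimality gives a member of this family that touches it only at its first vertex, and another that touches it only at its last. Their union is connected, so $|R_q|<\ell$ by Lemma 1. Since $R_q$ touches $R_0$, it lies in $B(2\ell)$.

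Consequently $R_1,\dots,R_q$ have pairwise disjoint images. These images span at least $\binom q2$ edges on at most $q\ell$ nodes. A $K_{t,t}$-free graph on $N$ nodes has $O(N^{2-1/t})$ edges (Kővári, Sós, and Turán 1954), so $q$ is bounded.

**Claim 2.** *The nesting depth of Detach is bounded.*

*Proof.* Consider nested calls that all take the near case, and put $Q_j=f(Z_j)$. Let $P_{ij}$ run from $s_i$ through $A_i$ to a vertex of $S_i$, along $L_{ij}$ to a vertex of $S_j$, and through $A_j$ to $s_j$. By $(*)$, it can be chosen with at most $3\ell$ entries. Its first part gets level $i$. The link and the last part get level $j$.

For $a<i$, the set $A_i\cup S_i\cup Y_i$ lies in the part of $Y_a$ that survives the Strip of call $a$. Following $L_{ai}$, then a short path to $s_i$, and then $P_{ij}$ shows that $P_{ij}$ also lies in the test set $B(5\ell)$ of that Strip. Hence its image avoids $Q_{a-1}^+$, which proves (a).

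Suppose that entries $x,y$ of levels $a<b$ touch. Then $y\in Y_a$, so $x\notin A_a$. Thus $x$ lies in $S_a$ or on a link probed by call $a$. Either way it is marked. This proves (b), and Lemma 3 applies. ∎

It follows that every move has boundedly many probes. Each Sweep has finitely many steps, so the process ends with all vertices deleted.

#### The bags

At a move with territory $Y$, call a move on its branch **live** if it is the current move, or its test set meets $N[Y]$, or it is a Strip made directly by a call that is still running. A move that ceases to be live never becomes live again.

**Claim 3.** *Boundedly many moves are live at any time. Their probes are at bounded distance from one another in $F$.*

*Proof.* Consider the Sweep started by a call $\mathrm{Detach}(S_j)$. While it runs, the territory contains a neighbor $w$ of $S_j$. A shortest path in $Y^\circ$ from the root to $w$ passes through the current front, and both its ends touch $A_j\cup S_j$. By Lemma 1 and $(*)$, the whole front lies in the set $B(2\ell)$ of this call.

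By Claim 2, these distances add up over boundedly many nested calls. So there is a bounded $\mu$ such that every test set used during a step of any Sweep lies within distance $\mu$ of the front of that step, measured in the swept set $Y^\circ$.

The test sets of step $h$ therefore have depth at most $h-1+\mu$. They miss $N[Y]$ once step $h+\mu$ is complete. Hence only the last $\mu+1$ steps begun by a Sweep can contain live moves, whether or not that Sweep is still running.

Each step consists of boundedly many moves of Thin and calls of Detach. Each such call makes at most one move and starts at most one Sweep. Induction over the nesting depth now bounds the number of live moves.

Every probe lies in a test set used during the same step of the outermost Sweep. Consecutive fronts of that Sweep touch, and each has diameter below $\ell$ in $F$. This bounds the distances. ∎

*Proof of Proposition 1.* Group the homomorphisms by their full tree of answers. The process is deterministic, so each class is defined exactly by the constraints that its answers express.

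Give a move with territory $Y$ the bag consisting of $N(Y)$, the vertices it deletes, and the probes of all live moves.

A vertex first occurs at the move that deletes it. A probe outside the territory is in $N(Y)$ or is a probe of an earlier live move. So whenever a vertex occurs at a later move, it also occurs at the parent of that move. For each edge, the end deleted first lies in $N(Y)$ when the other is deleted, unless both go together. The bags thus form a tree decomposition.

Consider a constraint between a probe and a tested vertex $x$ of the territory. Its move is still live when $x$ is deleted, so the pair lies in the bag of that deletion. Every other constrained pair lies in the bag of its own move.

Finally, each vertex of $N(Y)$ was deleted by a move that is still live. So the image of a bag equals the image of the probes of its live moves. By Claim 3, these probes lie in a connected subset of $F$ of bounded size. Its image is connected as well. ∎

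### 5.4 The Theoretical Connection to $k$-WL

The proof of Theorem 2 showed that $k$-WL bounds the order-$k$ CTAN. This gives a consequence for the WL hierarchy itself.

**Corollary 1.** *For all $\ell,t$ there is $k$ such that any two $k$-WL equivalent $K_{t,t}$-free graphs receive equally many homomorphisms from every $\ell$-chordal graph.*

Thus, for $\ell$-chordal patterns of large treewidth, the separating pairs in Neuen's theorem must contain large bicliques.

### 5.5 The Time Complexity Analysis

Charge each connected set to one of its nodes of maximum degree. Growing the set from that node shows that an order-$k$ layer sends $O_k\big(\sum_v(1+d_v)^{k-1}\big)$ messages. Order 3 thus matches the LGAN bound, and every fixed order is linear at bounded degree.

High degrees can be handled by pruning. Given an order on the nodes, say that $v$ *reaches* $u$ if some path of length at most $r$ from $v$ to $u$ has no node above $u$. The weak coloring number $\mathrm{wcol}_r(G)$ is the minimum, over linear orders, of the largest number of nodes reached from one node. A class has **bounded expansion** exactly when each $\mathrm{wcol}_r$ is bounded on it (Zhu 2009). Examples include all proper minor-closed classes.

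To preserve equivariance, we use a ranking with ties. Put $r=2\ell$ and let $U$ be the set of unranked nodes. For $v\in U$, let $\tau(v)$ be the least total weight of a nonnegative weighting of $V(G)\setminus\{v\}$ in which every path of length at most $r$ from $v$ to $U\setminus\{v\}$ has weight at least 1. Give the next rank to all nodes minimizing $\tau$, and repeat. This is invariant under isomorphism, and it takes polynomial time by linear programming.

Let $W(v)$ be the set of nodes reached from $v$ under this ranking. The **pruned CTAN** takes as cells the tuples of distinct nodes inside some $W(v)$. Its initial states also record the rank comparisons between entries. Every edge and triangle is still a cell, so it simulates the LGAN and EB-1WL.

**Theorem 3.** *The pruned CTAN counts every $\ell$-chordal pattern. On each class of bounded expansion, it sends $O(n)$ messages per layer.*

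*Proof.* Let $w=\mathrm{wcol}_r(G)$. The lowest node of $U$ in an optimal order has $\tau\le w$, since each relevant path contains another node that it reaches. So every node $v$ has $\tau(v)\le w$ when it is ranked.

At most $rw$ nodes then have weight at least $1/r$. They meet every path of length at most $r$ from $v$ to another node of equal or higher rank. Induction on the path length gives $|W(v)|\le(1+rw)^r$, which proves the cost bound.

For counting, classify a homomorphism by recording, for each path of length at most $\ell$ in $F$, its *tops*: the vertices whose images have maximum rank. A class is defined by the rank comparisons between these tops and the other vertices of their paths. Lemma 2 also applies to such constraints, because they are visible in the initial states.

Fix a class, and order $V(F)$ consistently with the ranks under one of its members. Join $x<y$ whenever some path between them has its whole interior below $x$. The resulting elimination graph is chordal (Rose, Tarjan, and Lueker 1976). Take a minimal triangulation of $F$ inside it, with its tree decomposition into maximal cliques. For such a clique $\Omega$ and each component $D$ of $F-\Omega$, the set $N(D)$ is a minimal separator of $F$ (Bouchitté and Todinca 2001). Thus another component $D'$ of $F-N(D)$ has $N(D')=N(D)$.

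Let $v=\min\Omega$. Every other $y\in\Omega$ is joined to $v$ by an induced path with interior below $v$. This interior lies in one component $D$, so Lemma 1, applied with $D'$, bounds the length by $\ell$. Also $y$ is a top of this path.

Let $T(u)$ be the union of all paths of length at most $\ell$ having $u$ as a top. It is connected and contains $u$. Add each $u$ to all bags meeting $T(u)$. We obtain a tree decomposition with every constrained pair in a bag. Every $f$ in the class maps the enlarged bag $\Omega$ into $W(f(v))$, as one sees by concatenating two paths of length at most $\ell$. Lemma 2 completes the proof. ∎

## 6 Conclusion

The advantage of the LGAN over 2-WL extends exactly to patterns whose blocks are edges and triangles. Its higher-order extension counts all patterns without long induced cycles at one fixed order, whenever the inputs exclude a biclique. Theorem 2 shows that neither restriction can be dropped, and Theorem 3 attains linear cost per layer under bounded expansion.

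The results are theoretical, and the order supplied by the Ramsey argument is far too large for practice. We leave open its true growth, and whether $n^{1+o(1)}$ cells suffice on every nowhere dense class.
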